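# Short Proofs for m-Stage Epsilon-Greedy Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent facing a sequence of tasks must repeat the ones it has mastered while experimenting on the next. Rao and Narasimhan compared two ways of doing so, for $m$ tasks of length $n$ with $A$ actions. They state that ϵ-greedy Q-learning needs $\Omega(m^n(A-1)^n)$ episodes, whereas $O(m(2A)^n\ln m)$ suffice with their m-stage schedule. In this paper, we give short proofs of sharper forms of both bounds. The lower bound is a count of words, and the upper bound is a union bound over independent trials. The original upper bound relies on an unproved claim that the learner retains the optimal prefixes it has played. We show that with learning rate 1, both the claim and the bound can fail. We also show that both hold on the entire class of tasks when the learning rate is staged along with ϵ.

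## Introduction

Random exploration has two effects in a long episode. It lets the agent discover new behavior, and it disrupts the behavior needed to reach the place where discovery is possible. Standard ϵ-greedy exploration controls both effects with one number. Rao and Narasimhan (2021), henceforth RN, separate them by cutting the episode into $m$ segments and annealing ϵ on one segment at a time. Their main result is a pair of bounds, their Propositions 1 and 2, which separate the two schedules.

RN's lower bound starts the agent with all but the last task already learned, computes its chance of success, and maximizes that expression over ϵ. Their upper bound follows a chain of events describing what has been learned, and needs a lemma on their conditional probabilities.

In this paper, we remove these steps. For the lower bound, we note that many patterns of deviation from the greedy policy are at least as likely as the one that succeeds. No optimization or special initialization is needed, and the argument covers every schedule that does not increase within an episode. For the upper bound, we draw the exploration randomness in advance and identify a good event that does not involve the learner. No conditioning is needed.

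The upper bound needs a qualification. RN derive it from a retention property, asserted in their Remark 1. We prove their full bound from that same property, with $2^n$ improved to $n+1$. We then prove the property for their algorithm on the whole class, using a particular choice of its learning rates. For the constant rate $\alpha=1$ that RN intend, we prove the property on their hard instance, so the separation holds for that learner too. The upper bound for $\alpha=1$ on the *whole* class is false, and we give a counterexample.

## Related Work

The schedule, the class of environments, the hard instance and the plan of learning one task per stage are all due to RN. We know of no other proof of their bounds. Their instance is a combination lock with intermediate rewards. Locks are a classical obstacle to undirected exploration (Koenig and Simmons 1993; Jin et al. 2018).

Another line of work asks when random exploration succeeds in general. Dann et al. (2022) bound the cost of ϵ-greedy through a myopic exploration gap, and show that intermediate rewards can either guide or distract the agent. Our counterexample uses a distracting reward of this kind. Laidlaw, Russell, and Dragan (2023) analyze an algorithm that fixes actions from first to last, and discuss bounds for planning over a short window. Our learning rates bring these two ideas into Q-learning.

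Finally, both of our probabilistic devices are standard. Bounding the probability of a word by counting equally likely words is basic to the method of types (Cover and Thomas 2006). Drawing randomness in advance is routine in bandit theory (Lattimore and Szepesvári 2020). Our proofs use no result from any of these works.

## Background

Fix integers $m,A\ge2$ and $n\ge1$, and a discount $\gamma\in(0,1]$. We consider deterministic MDPs with actions $\{0,\dots,A-1\}$, a fixed initial state, and episodes of $T=mn$ steps. The reward of an action sequence is $\sum_t\gamma^{t-1}r_t$.

We make two usual finite-horizon conventions explicit. First, the state records the timestep. Otherwise an optimal trajectory might need two different actions at one state, which no greedy policy could supply. Second, rewards are nonnegative. Adding a constant to all rewards achieves this without changing any comparison between sequences of equal length.

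The learner is RN's Algorithm 1, with exploration rates $\epsilon(h,t)$ and learning rates $\alpha_{t,h}$ in $[0,1]$.

**Algorithm 1: Tabular Q-Learning.** Start with $Q\equiv0$. For each episode $h=1,\dots,H$:

1. For $t=1,\dots,T$, play a uniformly random action with probability $\epsilon(h,t)$. Otherwise play the greedy action $\arg\max_aQ(s,a)$.
2. For $t=T,\dots,1$, take the transition $(s,a,r,s')$ seen at step $t$ and set
$$Q(s,a)\leftarrow(1-\alpha_{t,h})\,Q(s,a)+\alpha_{t,h}\big(r+\gamma\max_{a'}Q(s',a')\big).$$

Ties go to the smallest action. RN's equation (4) likewise takes the greedy action to be wrong on an unlearned task. Our upper bound does not use the tie rule.

**Definition 1** (non-increasing schedule). *A schedule is non-increasing if $\epsilon(h,1)\ge\dots\ge\epsilon(h,T)$ for every $h$.*

Standard ϵ-greedy annealing, $\epsilon(h,t)=1-h/H$, is an example.

## m-Stage Epsilon Greedy Exploration

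Let $H=mL$ for a positive integer $L$. *Segment* $i$ consists of the steps $(i-1)n<t\le in$, and *stage* $i$ consists of the episodes $(i-1)L<h\le iL$.

**Definition 2** (m-stage schedule and staged rates). *For $t$ in segment $i$, RN's m-stage schedule is*
$$\epsilon(h,t)=\max\big(0,\min(1,\,i-h/L)\big).$$
*We call the learning rates staged if, for such $t$, we have $\alpha_{t,h}=1$ during stage $i$ and $\alpha_{t,h}=0$ otherwise.*

During stage $i$, then, ϵ is $0$ on earlier segments and $1$ on later ones. On segment $i$ it runs through the values $k/L$ for $k=L-1,\dots,0$.

## Environments

### The Lock

RN's hard instance is a chain $s_1,\dots,s_{T+1}$. At $s_t$, action $1$ leads to $s_{t+1}$, and pays $1$ if $n$ divides $t$. Every other action leads to a trap for the rest of the episode. All other rewards are $0$. The first $i$ rewards together are worth $V_i=\sum_{j=1}^i\gamma^{jn-1}$.

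### The Lock with a Decoy

We modify the lock so that a wrong *first* action leads into a corridor instead of the trap. Whatever its later actions, such an episode receives $1-\eta$ at step $n$, receives $1$ at steps $2n,\dots,mn$, and receives nothing else. We take $\eta=\gamma^{(m-1)n}/2$, so the corridor is worth
$$D=V_m-\tfrac12\gamma^{mn-1},\qquad V_{m-1}<D<V_m .$$

## Theoretical Analysis

We work with RN's class of environments.

**Definition 3** (generalized m-task MDPs). *An MDP belongs to $\mathcal M$ if it has an action sequence $\mathcal T=(a_1,\dots,a_T)$ such that, for each $i\le m$, the prefix $\mathcal T_i=(a_1,\dots,a_{in})$ earns strictly more than every other sequence of length $in$.*

Both environments above belong to $\mathcal M$, with $\mathcal T=(1,\dots,1)$. The prefix $\mathcal T_i$ earns $V_i$, while any competitor earns at most $V_{i-1}$ through the trap or $V_i-\eta\gamma^{n-1}$ through the corridor.

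Write $s_t$ for the state in which $\mathcal T$ plays $a_t$. Task $i$ is *learned* if $a_t$ is the greedy action at $s_t$ for every $t$ in segment $i$. A run *succeeds* if all tasks are learned at its end, and *high probability* means failure probability $o(1/m)$. RN's equation (3) instead counts a run as successful once it has played $\mathcal T$. Each proof below establishes its bound under both criteria.

The upper bound involves the following property.

> **Retention.** For each $i$, if an episode of stage $i$ begins with $\mathcal T_i$, then task $i$ is learned after that episode and stays learned.

Our two main statements are as follows.

**Proposition 1.** *Let $N=\binom{mn}{n}(A-1)^n$. On the lock, Algorithm 1 with any non-increasing schedule and any learning rates fails with probability at least $(1-1/N)^H$. Failure probability at most $1/m$ therefore requires*
$$H\ge\tfrac12\,m^n(A-1)^n\ln m .$$

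**Proposition 2.** *On every MDP in $\mathcal M$, Algorithm 1 with the m-stage schedule and staged rates fails with probability at most*
$$2m\exp\Big(-\frac{H}{m(n+1)A^n}\Big).$$
*It therefore succeeds with high probability using*
$$H\le5m(n+1)A^n\ln m\le5m(2A)^n\ln m$$
*episodes. The same holds for any learner that uses this schedule and has retention.*

**Remark 1.** Retention is a special case of what RN assert in their Remark 1, so the last sentence of Proposition 2 contains the implication they prove. That sentence needs neither of our finite-horizon conventions.

We begin with the lower bound.

*Proof of Proposition 1.* Condition on any history in which $\mathcal T$ has not yet been played. The final reward has not been seen, so $Q$ is still zero on the last segment. The greedy action there is $0$, which is wrong.

Record the next episode as a word whose $t$-th letter is the action played minus the greedy action, modulo $A$. The letters are independent. With $\epsilon_t=\epsilon(h,t)$, each nonzero value of letter $t$ has probability $\epsilon_t/A$. Changing letter $t$ from zero to a nonzero value therefore multiplies the probability of a word by
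$$\rho_t=\frac{\epsilon_t/A}{1-\epsilon_t+\epsilon_t/A},\qquad 1\ge\rho_1\ge\dots\ge\rho_T\ge0 .$$

Exactly one word plays $\mathcal T$. Its last $n$ letters are nonzero, so it incurs the $n$ smallest factors, and possibly others. Hence each of the $N$ words with exactly $n$ nonzero letters is at least as likely as it is. Its probability is therefore at most $1/N$.

So with probability at least $(1-1/N)^H$, the agent never plays $\mathcal T$ and the run fails. The bound on $H$ follows from $(1-1/N)^H\ge e^{-2H/N}$, valid for $N\ge2$, and $\binom{mn}{n}\ge m^n$. □

The next lemma is deterministic. It supplies the step that RN assert without proof.

**Lemma 1.** *Algorithm 1 has retention (a) on every MDP in $\mathcal M$ when the rates are staged, and (b) on the lock when $\alpha\equiv1$.*

*Proof.* (a) For a state $s$ in segment $i$, let $q(s,a)$ be the largest discounted reward obtainable up to the end of that segment, starting with action $a$ at $s$. By Definition 3, $a_t$ is the unique maximizer of $q(s_t,\cdot)$.

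The entries of $Q$ on segment $i$ start at $0\le q$. They change only in stage $i$, when all later entries are still zero. Each update thus applies the Bellman recursion for $q$, and so preserves $Q\le q$. When $\mathcal T_i$ is played in stage $i$, the backward pass sets $Q(s_t,a_t)=q(s_t,a_t)$ successively for $t=in,\dots,(i-1)n+1$. Later updates of these entries recompute the same values. From then on, for every $a\ne a_t$,
$$Q(s_t,a)\le q(s_t,a)<q(s_t,a_t)=Q(s_t,a_t).$$

(b) Wrong actions always have value $0$. Playing $\mathcal T_i$ makes $Q(s_t,1)$ positive for all $t\le in$, and every later update keeps these entries positive. □

*Proof of Proposition 2.* By Lemma 1(a), it suffices to treat a learner with retention. Before training, draw the exploration coin and the random action for every step of every episode. Call an episode of stage $i$ *lucky* if, at every step $t$ of segment $i$, the coin says to explore and the random action is $a_t$.

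If every stage has a lucky episode, the run succeeds. Indeed, suppose inductively that tasks $1,\dots,i-1$ are permanently learned when stage $i$ begins. During that stage $\epsilon=0$ on their segments, so a lucky episode begins with $\mathcal T_i$. Retention then makes task $i$ permanently learned.

Luck depends only on the draws. The episodes of a stage are thus lucky independently, with probabilities $p_k=\big(k/(LA)\big)^n$ for $0\le k<L$. Since $\sum_{k=1}^L(k/L)^n\ge L\int_0^1x^n\,dx=L/(n+1)$, and the omitted term $k=L$ contributes $A^{-n}\le\frac12$, a union bound over the stages gives
$$P(\text{failure})\le m\exp\Big(-\sum_{k<L}p_k\Big)\le m\exp\Big(\frac12-\frac{L}{(n+1)A^n}\Big).$$
This proves the first claim, as $e^{1/2}<2$. For the second, take $L=\lceil4(n+1)A^n\ln m\rceil$, which makes the failure probability at most $2/m^3$, and use $n+1\le2^n$. □

This completes the proof of the separation. By Lemma 1(b), both bounds also hold on the lock with $\alpha\equiv1$. We finish by showing that this constant rate cannot give the upper bound on all of $\mathcal M$.

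**Proposition 3.** *On the lock with a decoy, Algorithm 1 with the m-stage schedule and $\alpha\equiv1$ fails with probability at least $\frac12-LA^{-(m-1)n}$.*

*Proof.* With probability at least $\frac12$, the first episode starts with an action $b\ne1$. Its backward pass sets $Q(s_1,b)=D$. All actions in the corridor are equivalent, so this entry never changes again. On the other hand, until $\mathcal T$ is played, the updates along the chain see only its first $m-1$ rewards. During that time $Q(s_1,1)\le V_{m-1}<D$.

In stage 1, the last $(m-1)n$ actions of each episode are uniformly random. So $\mathcal T$ is played in that stage with probability at most $LA^{-(m-1)n}$. Suppose the first episode enters the corridor and stage 1 misses $\mathcal T$. After stage 1 the first action is always greedy, so every remaining episode enters the corridor, as does the final greedy policy. The agent never plays $\mathcal T$, and the run fails. □

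For fixed $n$ and $A$, and any $H$ polynomial in $m$, this lower bound tends to $\frac12$. Hence RN's Remark 1 and Proposition 2 are false when read with $\alpha\equiv1$ on the whole class.

## Discussion

The two proofs locate the advantage of m-stage exploration. A non-increasing schedule cannot favor deviations on the last task over deviations anywhere else, so it pays for all $\binom{mn}{n}$ ways of placing them. The m-stage schedule removes deviations from the tasks already learned, which leaves $m$ separate searches of length $n$.

The decoy shows the cost of this commitment. Definition 3 ranks prefixes by their own reward, while unrestricted Q-learning also credits them with whatever continuations it has happened to see. Staged rates remove that mismatch by stopping the backup at the end of the current task. Our analysis relies on deterministic dynamics and on segments aligned with the tasks, and it would be useful to know how far either requirement can be relaxed.
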